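\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}

\newtheorem{prob}{Problem}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{propo}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\title{A Short Convergence Proof of the Policy Gradient Method\\ for Dynamic Output Feedback Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Sadamoto and Hirai that the policy gradient method (PGM) over input-output-history gains converges linearly to a globally optimal controller. The range of step sizes and the contraction factor are exactly theirs. We first show, by one telescoping sum, that a small change of gain preserves stability and changes the state Gramian by a small relative amount. We then insert this bound into the standard cost-difference identity to obtain the decrease of the cost. No Hessian, operator perturbation bound, compactness argument or continuation argument is needed. The theorem assumes that a cost level $c$ is sufficiently large; we give an explicit threshold, and show by an example that the assumption cannot be dropped.
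\end{abstract}

\section{Introduction}
The policy gradient method (PGM) tunes a controller by gradient descent on the closed-loop cost. For the state-feedback linear quadratic regulator (LQR), Fazel et al.~\cite{fazel} proved that it converges globally although the cost is not convex. Sadamoto and Hirai~\cite{SH} extended this to partially observed systems by feeding back a finite input-output history (IOH); see also Zhao, Fu and You~\cite{zhao}. Their main result, \cite[Theorem~1]{SH}, gives an explicit linear rate for every step size in an explicit interval $(0,2/q)$.

In such results the Polyak--\L ojasiewicz (PL) inequality is the short part. Most of the work goes into showing that a gradient step keeps the loop stable and lowers the cost. Two routes are in use. The first \cite[Lemmas~16--24]{fazel} bounds the perturbation of an inverse Lyapunov operator, assuming that the new gain is stabilizing. It then removes this assumption by a spectral-radius estimate and a continuation argument. The second \cite{bu} differentiates the Lyapunov equation, bounds the Hessian on a sublevel set, and uses compactness to keep the step in that set. The proof in \cite{SH} takes the second route and imports its Hessian estimates from \cite{bu}. Later analyses also rest on separately established smoothness bounds \cite{cassel,li,fujinami}, or compare Gramians of gains already known to be stabilizing \cite{shakeri}. Direct matrix-order arguments are available for preconditioned and natural-gradient steps \cite{bhole,na}, but those are different algorithms.

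We prove \cite[Theorem~1]{SH} by a direct argument for the plain gradient step. Our contributions are the following.

$\bullet$~One telescoping sum gives both the stability of a perturbed gain and a two-sided bound on its Gramian (Lemma~\ref{lem_gram}). After a scalar rescaling, this bound yields the gradient formula and the descent inequality together (Lemma~\ref{lem_desc}). All constants are evaluated at the current gain, so nothing has to be controlled between two iterates.

$\bullet$~We recover the constants of \cite{SH} unchanged (Theorem~\ref{thm}). They depend on a level $c$, which \cite{SH} requires to be ``sufficiently large''. We quantify this requirement and show that some such requirement is necessary.

Several ingredients are not ours, although we prove them all. The IOH model, its restriction to the reachable subspace, and the idea of bounding the energy of the IOH by the cost come from \cite{SH}. The cost-difference identity, the PL argument, and the plan of comparing the old and new Gramians come from \cite{fazel}. Reusing a Lyapunov matrix for a nearby system is a classical device of robust stability, related to the strong stability of \cite{cohen}. What we add is the rescaled comparison and its use in place of the smoothness analysis. The only outside result we invoke is the textbook solution of the LQR problem, which identifies the optimal gain. The model-free result \cite[Theorem~2]{SH} is not treated.

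{\it Organization:} Section~\ref{sec_setup} recalls the design problem. Section~\ref{sec_pgm} proves the theorem, Section~\ref{sec_ex} gives the example, and Section~\ref{sec_con} concludes. The proofs of three lemmas are in the appendices.

{\it Notation:} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle X,Y\rangle\coloneqq\tr(X^\top Y)$, $\sigma_{\min}$ for the least singular value, and $\dagger$ for the pseudoinverse. Inequalities between symmetric matrices refer to the semidefinite order. A matrix is Schur if its powers tend to zero. The column obtained by stacking $x(t_1),\dots,x(t_2)$ is $[x]^{t_1}_{t_2}$. For a system $(A,B,C)$, let $\mathcal R_L\coloneqq[A^{L-1}B,\dots,B]$ and $\mathcal O_L\coloneqq[C^\top,\dots,(CA^{L-1})^\top]^\top$. The $L\times L$ block matrix $\mathcal H_L$ has $(i,j)$ block $CA^{i-j-1}B$ for $i>j$, and zero otherwise.

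\section{Problem Setup}\label{sec_setup}
The setting is that of \cite{SH}. The plant is a minimal system
\begin{equation}\label{plant}
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),
\end{equation}
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^r$. Only $u$ and $y$ are measured.

\subsection{Preliminary for Formulation}
Fix $L$ with $\rank\mathcal O_L=n$. The IOH at time $t\ge L$ is $v(t)\coloneqq[([u]^{t-L}_{t-1})^\top,([y]^{t-L}_{t-1})^\top]^\top$. Eliminating $x(t-L)$ from
\[
x(t)=A^Lx(t-L)+\mathcal R_L[u]^{t-L}_{t-1},\qquad
[y]^{t-L}_{t-1}=\mathcal O_Lx(t-L)+\mathcal H_L[u]^{t-L}_{t-1}
\]
gives $x(t)=\Gamma v(t)$, where $\Gamma\coloneqq[\mathcal R_L-A^L\mathcal O_L^\dagger\mathcal H_L,\ A^L\mathcal O_L^\dagger]$. Thus the IOH obeys
\begin{equation}\label{ioh}
v(t+1)=\Theta v(t)+\Pi u(t),\qquad y(t)=C\Gamma v(t),\qquad t\ge L.
\end{equation}
Here $\Theta v+\Pi u$ is obtained from $v$ by discarding the oldest input and output and appending $u$ and $C\Gamma v$. In particular, $\|\Pi\|=1$.

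Let $\mathscr P$ be the reachable subspace of $(\Theta,\Pi)$, and let the columns of $P$ be an orthonormal basis of it. Since $\mathscr P$ is $\Theta$-invariant and contains $\im\Pi$, a solution of \eqref{ioh} that starts in $\mathscr P$ stays there. Along such a solution, $v=P\hat v$ with $\hat v\coloneqq P^\top v$.

\subsection{Formulation}
\begin{prob}\label{prob}
Let $Q>0$ and $R>0$, and let $v(L)$ be random with second moment $\Phi$, where $\im\Phi=\mathscr P$. Over the feedback laws $u(t)=Kv(t)$ for \eqref{ioh}, minimize
\[
J(K)\coloneqq\mathbb E\sum_{t=L}^\infty\bigl(y^\top(t)Qy(t)+u^\top(t)Ru(t)\bigr).
\]
\end{prob}

Each such law is a dynamic output feedback controller whose memory is the IOH. Put
\begin{gather*}
\hat\Theta_K\coloneqq P^\top(\Theta+\Pi K)P,\qquad \hat\Pi\coloneqq P^\top\Pi,\qquad \hat Q\coloneqq P^\top\Gamma^\top C^\top QC\Gamma P,\qquad \hat\Phi\coloneqq P^\top\Phi P,\\
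\sigma\coloneqq\sigma_{\min}(\hat\Phi),\qquad \rho\coloneqq\min(\sigma_{\min}(Q),\sigma_{\min}(R)).
\end{gather*}
The condition $\im\Phi=\mathscr P$ gives $\sigma>0$ and $v(L)\in\mathscr P$ almost surely. So the closed loop is $\hat v(t+1)=\hat\Theta_K\hat v(t)$, and $y^\top Qy=\hat v^\top\hat Q\hat v$. We call $K$ {\it stabilizing} if $\hat\Theta_K$ is Schur. Since $\hat\Phi>0$, this holds exactly when the Gramian
\begin{equation}\label{gram}
\hat V_K\coloneqq\mathbb E\sum_{t=L}^\infty\hat v(t)\hat v^\top(t)=\sum_{t=0}^\infty\hat\Theta_K^t\hat\Phi(\hat\Theta_K^t)^\top
\end{equation}
is finite. Note that $\hat V_K\ge\sigma I$ and $\|\hat\Pi\|\le1$.

\begin{lem}\label{lem_count}
If $J(K)<\infty$, then $K$ is stabilizing and $\tr\hat V_K\le L(\tr\Phi+J(K)/\rho)$.
\end{lem}
\begin{proof}
Each sample $(u(t),y(t))$ occurs in at most $L$ histories. The expected squared norms of the samples sum to $\tr\Phi$ over $t<L$, and to at most $J(K)/\rho$ over $t\ge L$.
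\end{proof}

We recall the solution of the LQR problem \cite{bertsekas}. For a minimal plant and $Q,R>0$, the equation
\[
X=C^\top QC+A^\top XA-A^\top XB(R+B^\top XB)^{-1}B^\top XA
\]
has a unique solution $X\ge0$. Let $K^\star_{\rm SF}\coloneqq-(R+B^\top XB)^{-1}B^\top XA$. From any initial state $x_0$, the law $u=K^\star_{\rm SF}x$ minimizes $\sum(y^\top Qy+u^\top Ru)$ over all inputs, with value $x_0^\top Xx_0$.

\begin{propo}\label{prop_opt}
Any gain $K^\star$ that agrees with $K^\star_{\rm SF}\Gamma$ on $\mathscr P$ minimizes $J$ and is stabilizing.
\end{propo}
\begin{proof}
The zero vector is the IOH of the plant at rest. Every point of $\mathscr P$ is reachable from it, and is therefore the IOH of a plant trajectory. Hence the solutions of \eqref{ioh} in $\mathscr P$ are trajectories of \eqref{plant} with $x=\Gamma v$, and on them $K^\star v=K^\star_{\rm SF}x$. Thus $J(K^\star)$ is minimal and finite, and Lemma~\ref{lem_count} applies.
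\end{proof}

This covers the optimal gains of \cite[Proposition~1]{SH}. We fix one such $K^\star$.

\section{Policy Gradient Method and its Convergence Analysis}\label{sec_pgm}

\subsection{Policy Gradient Method}
Starting from a stabilizing $K_0$, the PGM with step size $\alpha$ is
\begin{equation}\label{pgm}
K_{i+1}=K_i-\alpha\nabla J(K_i).
\end{equation}
To study one step, fix a stabilizing $K$ and write $F\coloneqq\hat\Theta_K$, $V\coloneqq\hat V_K$ and $\hat K\coloneqq KP$. The Gramian and the cost matrix $\Psi\coloneqq\sum_{t\ge0}(F^t)^\top(\hat Q+\hat K^\top R\hat K)F^t$ satisfy
\begin{equation}\label{lyap}
V=\hat\Phi+FVF^\top,\qquad \Psi=\hat Q+\hat K^\top R\hat K+F^\top\Psi F,\qquad J(K)=\tr(\Psi\hat\Phi).
\end{equation}
Define
\[
E\coloneqq R\hat K+\hat\Pi^\top\Psi F,\qquad H\coloneqq R+\hat\Pi^\top\Psi\hat\Pi .
\]
For a second gain $K'$, write $\Delta\coloneqq(K'-K)P$ and $V'\coloneqq\hat V_{K'}$. The next lemma collects three consequences of expanding a square. The first two are due to \cite{fazel}.

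\begin{lem}\label{lem_square}
If $K$ and $K'$ are stabilizing, then
\begin{align}
J(K')-J(K)&=\langle\Delta,(2E+H\Delta)V'\rangle,\label{diff}\\
J(K)-J(K')&\le\|V'\|\,\|E\|_F^2/\sigma_{\min}(R),\label{pl}\\
2\|E\|_F&\le\|H\|+\tr(\Psi-\hat Q).\label{Ebound}
\end{align}
\end{lem}
\begin{proof}
See Appendix~\ref{app_square}.
\end{proof}

\subsection{Convergence Analysis}
To use \eqref{diff}, we must know that $K'$ is stabilizing and that $V'$ is close to $V$. Both follow from trying $V$ as a Lyapunov matrix for the new closed loop.

\begin{lem}\label{lem_gram}
Let $K$ be stabilizing, and let $K'$ be any gain with $\varepsilon\coloneqq3\|V\|\|\Delta\|_F/\sigma<1$. Then $K'$ is stabilizing and
\begin{equation}\label{sandwich}
-\varepsilon V\le(1-\varepsilon^2)V'-V\le\varepsilon V .
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app_gram}.
\end{proof}

The factor $1-\varepsilon^2$ matters. Without it, the same argument bounds the relative error by $\varepsilon/(1-\varepsilon)$, which blows up as $\varepsilon\to1$. The factor does no harm in \eqref{diff}: if $(1-\varepsilon^2)(J(K')-J(K))$ is below a negative number, then so is $J(K')-J(K)$. This gives the descent inequality.

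\begin{lem}\label{lem_desc}
Let $K$ be stabilizing and $q_K\coloneqq4\|H\|\|V\|+12\|E\|_F\|V\|^2/\sigma$. Then $J$ is differentiable at $K$, with $\nabla J(K)=2EVP^\top$. For every $\alpha\in(0,2/q_K)$,
\begin{equation}\label{descent}
J\bigl(K-\alpha\nabla J(K)\bigr)\le J(K)-\Bigl(\alpha-\frac{q_K}{2}\alpha^2\Bigr)\|\nabla J(K)\|_F^2 .
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app_desc}.
\end{proof}

As in \cite{SH}, let $\mathbb K\coloneqq\{K: J(K)\le c\}$ for a sufficiently large $c\ge J(K_0)$. The constant of \cite[(28)]{SH} is
\begin{equation}\label{q}
q\coloneqq2\Bigl(\frac c\sigma+\|R\|\Bigr)\nu+4\sqrt{2(Lm+n)}\,\frac{b\nu^2}{\sigma},
\quad\text{where}\quad
\nu\coloneqq\frac{Lc}{\rho},\quad b\coloneqq\frac{2c}{\sigma}+\tr R-\tr\hat Q .
\end{equation}
We can now prove \cite[Theorem~1]{SH}.

\begin{theo}\label{thm}
In Problem~\ref{prob}, let $K_0$ be stabilizing and let $c\ge J(K_0)$ be sufficiently large; $c\ge10\rho\tr\Phi$ is enough. For every $\alpha\in(0,2/q)$, all iterates of \eqref{pgm} are stabilizing and lie in $\mathbb K$, and
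\begin{equation}\label{rate}
J(K_{i+1})-J(K^\star)\le\beta(K_i)\bigl(J(K_i)-J(K^\star)\bigr),
\end{equation}
where
\[
\beta(K_i)\coloneqq1-\frac{4\sigma_{\min}(R)\,\sigma_{\min}^2(\hat V_{K_i})}{\|\hat V_{K^\star}\|}\Bigl(\alpha-\frac q2\alpha^2\Bigr)<1 .
\]
\end{theo}
\begin{proof}
Suppose that $K=K_i\in\mathbb K$, so that $K$ is stabilizing by Lemma~\ref{lem_count}. We first check that $q_K\le q$. By \eqref{lyap}, $\Psi\ge\hat Q$ and $\tr\Psi\le c/\sigma$. Hence $\|H\|\le c/\sigma+\|R\|$, and the right side of \eqref{Ebound} is at most $b$. It follows that $\|H\|\le b$ and $2\|E\|_F\le b$. The choice of $c$ gives $\sigma\le L\tr\Phi\le\nu/10$, so $\|V\|\le1.1\nu$ by Lemma~\ref{lem_count}. Since $Lm+n\ge2$,
\[
q_K\le4.4\,b\nu+7.26\,b\nu^2/\sigma\le8\,b\nu^2/\sigma\le q .
\]
Lemma~\ref{lem_desc} now gives
\[
J(K_{i+1})\le J(K_i)-\Bigl(\alpha-\frac q2\alpha^2\Bigr)\|\nabla J(K_i)\|_F^2 .
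\]
As $\alpha-q\alpha^2/2>0$, we have $K_{i+1}\in\mathbb K$ and $\beta(K_i)<1$. Finally, \eqref{pl} with $K'=K^\star$ gives
\[
\|\nabla J(K_i)\|_F^2=4\|EV\|_F^2\ge4\sigma_{\min}^2(V)\|E\|_F^2
\ge\frac{4\sigma_{\min}(R)\,\sigma_{\min}^2(V)}{\|\hat V_{K^\star}\|}\bigl(J(K_i)-J(K^\star)\bigr).
\]
The last two displays yield \eqref{rate}, and induction on $i$ finishes the proof.
\end{proof}

Since $\sigma_{\min}(\hat V_{K_i})\ge\sigma$, the factors $\beta(K_i)$ are bounded away from one. Therefore $J(K_i)$ converges linearly to the global minimum.

\begin{rem}\label{rem_c}
The threshold on $c$ serves only to give $q_{K_i}\le q$. The proof in \cite[Appendix~H]{SH} relies instead on the bound $\|\hat V_K\|\le\nu$, and ours works whenever that bound holds at the iterates. Indeed, $\|V\|\le\nu$ implies $\sigma\le\nu$, and so
\[
q_K\le2\|H\|\nu+2b\nu+6b\nu^2/\sigma\le2(c/\sigma+\|R\|)\nu+8b\nu^2/\sigma\le q .
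\]
The induction also gives $J(K_i)\le J(K_0)$. By Lemma~\ref{lem_count}, Theorem~\ref{thm} therefore holds for every $c\ge J(K_0)+\rho\tr\Phi$ as well. For the same reason, it holds for every $c\ge J(K_0)$ if $\nu$ in \eqref{q} is replaced by $L(c/\rho+\tr\Phi)$.
\end{rem}

\begin{rem}
The cost depends on $K$ only through $KP$. Thus $\mathbb K$ is unbounded whenever $\mathscr P$ is a proper subspace, and the compactness used in \cite{SH} must be understood modulo the gains that vanish on $\mathscr P$. The proof above uses no topological property of $\mathbb K$.
\end{rem}

\section{Numerical Example}\label{sec_ex}
We show that the condition $c\ge J(K_0)$ alone does not suffice for the constant \eqref{q}. Take $n=m=r=L=1$, $(A,B,C)=(0,0.1,1)$, $Q=R=1$ and $\Phi=I_2$. Then $\mathscr P=\mathbb R^2$, and with $P=I_2$ we have $\rho=\sigma=1$, $\tr\hat Q=0.01$ and
\[
\hat\Theta_{[k_1,k_2]}=\begin{bmatrix}k_1&k_2\\0.1&0\end{bmatrix},\qquad
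J([k,0])=\frac{k^2+0.01}{1-k^2},\qquad
\frac{d}{dk}J([k,0])=\frac{2.02\,k}{(1-k^2)^2}.
\]
Let $K_0=[0.1,0]$ and $c=J(K_0)=2/99$. Then $q=2(c+1)c+8(2c+0.99)c^2<0.05$, so $\alpha=20$ lies in $(0,2/q)$. The first entry of $\nabla J(K_0)$ exceeds $0.2$, so the first entry of $K_1$ is less than $-3.9$. That entry is the trace of the $2\times2$ matrix $\hat\Theta_{K_1}$, which therefore is not Schur. By Lemma~\ref{lem_count}, $J(K_1)=\infty$.

In this example $\|\hat V_{K_0}\|\ge1>\nu$. The initial history contributes to the Gramian but is not charged in the cost, which is why Lemma~\ref{lem_count} contains the term $\tr\Phi$.

\section{Conclusion}\label{sec_con}
We have derived the convergence theorem of \cite{SH}, with its original step sizes and rate, from one quadratic identity and one telescoping sum. The IOH structure enters the estimates only through Lemma~\ref{lem_count}. Lemmas~\ref{lem_square}--\ref{lem_desc} use only $\hat\Phi>0$, $\hat Q\ge0$, $R>0$ and $\|\hat\Pi\|\le1$, so they also apply to the state-feedback LQR problem after scaling the input.

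\appendix

\section{Proof of Lemma~\ref{lem_square}}\label{app_square}
For vectors $z$ and $w$, put $u=\hat Kz+w$ and $z_+=Fz+\hat\Pi w$. Expanding and using \eqref{lyap} gives
\begin{equation}\label{square}
z^\top\hat Qz+u^\top Ru+z_+^\top\Psi z_+-z^\top\Psi z=2w^\top Ez+w^\top Hw .
\end{equation}
Take $z=\hat v(t)$ and $w=\Delta z$ along the closed loop of $K'$, sum over $t\ge L$, and take expectations. The left side telescopes to $J(K')-J(K)$, which proves \eqref{diff}.

Since $H\ge\sigma_{\min}(R)I$, the right side of \eqref{square} is at least $-\|Ez\|^2/\sigma_{\min}(R)$. The same summation gives $J(K')-J(K)\ge-\tr(EV'E^\top)/\sigma_{\min}(R)$, and \eqref{pl} follows.

For $w=-Ez/\|H\|$, the right side of \eqref{square} is at most $-\|Ez\|^2/\|H\|$, while the left side is at least $-z^\top(\Psi-\hat Q)z$. Hence $E^\top E\le\|H\|(\Psi-\hat Q)$. Taking traces and applying the arithmetic--geometric mean inequality gives \eqref{Ebound}. \qed

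\section{Proof of Lemma~\ref{lem_gram}}\label{app_gram}
Let $G\coloneqq\hat\Theta_{K'}=F+\hat\Pi\Delta$ and $\delta\coloneqq\|\Delta\|_F$. From $\varepsilon<1$ and $\|V\|\ge\sigma$ we get $\delta<1$. From $FVF^\top\le V$ we get $\|FV\|\le\|FV^{1/2}\|\|V^{1/2}\|\le\|V\|$. Therefore
\[
\|GVG^\top-FVF^\top\|\le(2\delta+\delta^2)\|V\|\le\varepsilon\sigma .
\]
Since $V-FVF^\top=\hat\Phi\ge\sigma I$, it follows that
\[
(1-\varepsilon)\hat\Phi\le V-GVG^\top\le(1+\varepsilon)\hat\Phi .
\]
Multiply by $G^t$ on the left and $(G^t)^\top$ on the right, and sum over $0\le t<N$. The middle term telescopes to $V-G^NV(G^N)^\top\le V$. By the left inequality, the series \eqref{gram} for $V'$ converges, so $K'$ is stabilizing. Letting $N\to\infty$ gives $(1-\varepsilon)V'\le V\le(1+\varepsilon)V'$. Equivalently, $(1-\varepsilon)V\le(1-\varepsilon^2)V'\le(1+\varepsilon)V$, which is \eqref{sandwich}. \qed

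\section{Proof of Lemma~\ref{lem_desc}}\label{app_desc}
Let $K'$ and $\varepsilon<1$ be as in Lemma~\ref{lem_gram}. Then $(1-\varepsilon^2)V'=V+W$ with $\|W\|\le\varepsilon\|V\|$. Multiplying \eqref{diff} by $1-\varepsilon^2$ gives
\begin{align}
\bigl|(1-\varepsilon^2)(J(K')-J(K))-\langle\Delta,2EV\rangle\bigr|
&=\bigl|\langle\Delta,\,2EW+H\Delta(V+W)\rangle\bigr|\notag\\
&\le2\varepsilon\|E\|_F\|V\|\|\Delta\|_F+2\|H\|\|V\|\|\Delta\|_F^2
=\frac{q_K}{2}\|\Delta\|_F^2 .\label{taylor}
\end{align}
As $K'\to K$, both $\varepsilon$ and $\|\Delta\|_F$ are $O(\|K'-K\|_F)$. Hence
\[
J(K')-J(K)=\langle K'-K,2EVP^\top\rangle+O(\|K'-K\|_F^2),
\]
which is the gradient formula.

Now take $K'=K-\alpha\nabla J(K)$. Then $\Delta=-2\alpha EV$ and $\|\Delta\|_F=\alpha\|\nabla J(K)\|_F$, and
\[
\varepsilon\le6\alpha\|E\|_F\|V\|^2/\sigma\le\alpha q_K/2<1 .
\]
So \eqref{taylor} applies and yields
\[
(1-\varepsilon^2)\bigl(J(K')-J(K)\bigr)\le-\Bigl(\alpha-\frac{q_K}{2}\alpha^2\Bigr)\|\nabla J(K)\|_F^2 .
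\]
The right side is nonpositive and $0<1-\varepsilon^2\le1$, so \eqref{descent} follows. \qed

\end{document}
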